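# The Slope of the Rate-Distortion Curve and the Regret of Thompson Sampling with Infinite Action Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rate-distortion analyses bound the Bayesian regret of Thompson Sampling in linear bandits by roughly $\sqrt T$, whatever the action space. We identify the feature of the rate-distortion curve that governs the regret on a given action space. For a Gaussian prior and any compact action set in fixed dimension, the regret is at most $1+\sum_{t\le T}D_{\sqrt t}$ up to polylogarithmic factors, where $D_\beta$ is the distortion at which the curve has slope $-\beta$. We prove a converse when the origin is interior to the convex hull of the actions. It matches for exact Thompson Sampling in the plane, and in every dimension when the sampling covariance is inflated by $\log T$. In every dimension, it shows that exact Thompson Sampling beats the exponent $1/2$ if and only if the optimal action has finite entropy and the curve approaches that entropy at a polynomial rate. Finally, for covering numbers $O(\varepsilon^{-s})$ with $0<s<1$, the best regret exponent that can be guaranteed is exactly $\max\{(1+s)/4,\,2s/(1+3s)\}$, while Thompson Sampling can have exponent $1/2$.

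**Index Terms.** Linear bandits, Thompson Sampling, rate-distortion theory, covering numbers, regret lower bounds.

## I. Introduction

In a bandit problem, an agent repeatedly chooses an action and observes a noisy reward whose mean depends on an unknown parameter. Its Bayesian regret is the expected reward lost by not knowing that parameter. Thompson Sampling (TS) [1] draws a parameter from the posterior and acts as if it were the true one. When there are infinitely many actions, a basic question is which property of the action space determines the regret of this algorithm.

Russo and Van Roy [2] bounded the regret through the entropy $\mathrm H(A^\star)$ of the optimal action. Dong and Van Roy [3] replaced it by the entropy of a quantization. Gouverneur, Rodríguez-Gálvez, Oechtering and Skoglund [4] carried this rate-distortion argument to infinite action spaces. For $d$-dimensional linear bandits with bounded rewards they obtained the bound $\sqrt{2dT\log\mathcal N(\mathcal A,\varepsilon)}+\varepsilon T$, where $\mathcal N$ is the covering number. There are also chained bounds for a variant of TS [5] and refined bounds for Gaussian priors [6].

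In all these bounds for linear bandits, the power of $T$ is $1/2$. The true power depends on the action space: it is $1/2$ on a ball [6], [7], whereas polylogarithmic Bayesian regret is attainable on finite sets [7], [8]. To our knowledge, the rate of TS on a general compact set has not been determined.

In this work, we study this question in the linear-Gaussian model and prove three results.

1. The regret of TS is bounded above and below in terms of the slope of the rate-distortion curve (Theorem 1).
2. TS has regret exponent below $1/2$ exactly when $\mathrm H(A^\star)$ is finite and the curve approaches it polynomially fast (Corollary 1). Infinite entropy, the difficulty that motivated [3] and [4], is therefore an obstacle for the algorithm itself.
3. We find the optimal regret exponent in terms of covering numbers and show that TS misses it (Theorem 2). On one fixed planar set, its exponent is $1/2$ while the optimal exponent is as close to $1/4$ as we wish. The mechanism is the one found by Lattimore and Szepesvári [9], who showed that TS can lose an arbitrarily large constant factor on finite sets.

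The lower bounds for TS use the condition (A) stated below. All results concern the dependence on $T$ in fixed dimension, since the powers of $\log T$ grow with $d$. For exact TS with $d\ge3$, a gap remains between our bounds when the regret is polynomially smaller than $\sqrt T$.

## II. Preliminaries

### A. General notation

We write $\|\cdot\|$ for the Euclidean norm, $|\cdot|$ for Lebesgue measure, $\Omega$ for the closed unit ball of $\mathbb R^d$, and $\gamma$ for the standard Gaussian density. The horizon is $T\ge3$ and $L=\log T$.

The positive constants $c,C$ may change from line to line. They depend only on $d$, and on $r$ wherever (A) is assumed. The notation $X\lesssim Y$ means $X\le CL^CY$, and $X\approx Y$ means that this holds in both directions. We fix $\Lambda=C_0L$ and $K=C_1L^4$, choosing first $C_0$ and then $C_1$ sufficiently large in terms of $d$. A *level* is an integer power of two.

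### B. Problem setup

The action set $\mathcal A\subset\Omega$ is nonempty and compact, and $\Theta\sim N(0,I_d)$. In round $t$, the agent chooses $A_t$ using the history $H^t$ and observes $\langle A_t,\Theta\rangle$ plus independent $N(0,1)$ noise. Let
$$h(\theta)=\max_{a\in\mathcal A}\langle a,\theta\rangle,\qquad \Delta(a,\theta)=h(\theta)-\langle a,\theta\rangle .$$
The *gap* $\Delta(a,\cdot)$ is convex, positively homogeneous and $2$-Lipschitz. Let $\pi_\star(\theta)$ be a measurable maximizer and $A^\star=\pi_\star(\Theta)$. The maximizer is almost surely unique, because $h$ is differentiable almost everywhere.

Write $\mathbb P_\theta$ and $\mathbb E_\theta$ for the law and expectation when the parameter is $\theta$. Set $\mathrm{reg}(\theta)=\mathbb E_\theta\sum_{t\le T}\Delta(A_t,\theta)$, so that $\mathbb E[\mathrm{Regret}(T)]=\mathbb E\,\mathrm{reg}(\Theta)$.

Our lower bounds assume that the origin is interior to the convex hull of $\mathcal A$:
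$$h(\theta)\ge r\|\theta\|\quad\text{for some } r>0 \text{ and all }\theta. \tag{A}$$
Every symmetric set spanning $\mathbb R^d$ satisfies (A).

We use two measures of the conflict between parameters $x$ and $y$:
$$J(x,y)=\min_{a}\,[\Delta(a,x)+\Delta(a,y)]=h(x)+h(y)-2h\big(\tfrac{x+y}2\big),$$
$$S(x,y)=\Delta(\pi_\star(y),x)+\Delta(\pi_\star(x),y)=\langle\pi_\star(y)-\pi_\star(x),y-x\rangle .$$
For distributions $Q,Q'$ on $\mathcal A$, integrating against their minimum gives Le Cam's inequality
$$\int\Delta(a,x)\,dQ+\int\Delta(a,y)\,dQ'\ge(1-\mathrm{TV}(Q,Q'))\,J(x,y). \tag{1}$$
For any policy run for $n$ rounds, the chain rule gives
$$D_{\rm KL}(\mathbb P_x\|\mathbb P_y)=\tfrac12\,\mathbb E_x\sum_{t\le n}\langle A_t,x-y\rangle^2. \tag{2}$$

### C. Thompson Sampling algorithm

The posterior given $H^t$ is $N(m_t,\Sigma_t)$, where $\Sigma_t^{-1}=I+\sum_{s<t}A_sA_s^\top$. Fix $\lambda\in[1,\sqrt L]$. TS draws $\hat\Theta_t\sim N(m_t,\lambda^2\Sigma_t)$ and plays $A_t=\pi_\star(\hat\Theta_t)$. The case $\lambda=1$ is *exact* TS. Taking $\lambda^2$ of order $\log T$ gives the inflated version of Agrawal and Goyal [10].

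### D. Notation specific to Thompson Sampling

Let $\mathbb E_t=\mathbb E[\,\cdot\mid H^t]$, and write
$$\Theta=m_t+\Sigma_t^{1/2}X_t,\qquad \hat\Theta_t=m_t+\Sigma_t^{1/2}Y_t .$$
Given $H^t$, the vectors $X_t\sim N(0,I)$ and $Y_t\sim N(0,\lambda^2I)$ are independent. Set $\sigma_t(a)=\|\Sigma_t^{1/2}a\|\le1$, $v_t=\mathbb E_t\,\sigma_t(A_t)^2$ and $S_t=S(\Theta,\hat\Theta_t)$. Then
$$\Delta(A_t,\Theta)\le S_t\le(\sigma_t(A_t)+\sigma_t(A^\star))\,\|Y_t-X_t\|. \tag{3}$$
The elliptical potential inequality $\sum_{t\le T}\sigma_t(A_t)^2\le2\log\det\Sigma_{T+1}^{-1}$ [11, Lemma 19.4] yields
$$\mathbb E_\theta\sum_{t\le T}v_t\le CL\qquad\text{for every }\theta. \tag{4}$$

## III. Rate-distortion curve and ambiguous parameters

As in [12], we take the gap as the distortion and set
$$\mathsf R(D)=\inf\{\mathrm I(\Theta;\tilde A):\mathbb E\Delta(\tilde A,\Theta)\le D\},$$
where the infimum is over channels from $\Theta$ to an action $\tilde A\in\mathcal A$. We work with the Lagrangian form, which was used to design bandit algorithms in [13]:
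$$G(\beta)=\min_{\tilde A}\,\{\mathrm I(\Theta;\tilde A)+\beta\,\mathbb E\Delta(\tilde A,\Theta)\}=\min_{D\ge0}\,\{\mathsf R(D)+\beta D\}.$$
For each $\beta>0$, fix a minimizing channel and let $D_\beta$ be its distortion. Thus $\mathsf R$ has a supporting line of slope $-\beta$ at $D_\beta$. Since $D_\beta$ is a supergradient of the concave function $G$, it is nonincreasing and $G(\beta)=\int_0^\beta D_b\,db$. Our measure of the complexity of the action space is
$$\mathcal D(T)=1+\sum_{t=1}^TD_{\sqrt t}\ \approx\ 1+\max_{t\le T}\,tD_{\sqrt t}. \tag{5}$$

We need the classical description of the minimizer [14]. If $\mu$ is the law of $\tilde A$, the channel is
$$Q_\theta(da)=\frac{e^{-\beta\Delta(a,\theta)}\mu(da)}{Z(\theta)},\qquad\text{and}\qquad \mathbb E\,\frac{e^{-\beta\Delta(a,\Theta)}}{Z(\Theta)}\le1\quad\text{for all }a\in\mathcal A, \tag{6}$$
where $Z$ is the normalizer. Indeed, the Gibbs variational formula identifies $G(\beta)$ with the minimum over $\mu$ of $-\mathbb E\log Z(\Theta)$. This functional is weakly continuous, so the minimum is attained. Differentiating towards the point mass at $a$ gives the inequality.

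Moreover, $\tilde A$ is almost surely optimal for the parameter $\mathbb E[\Theta\mid\tilde A]$. Otherwise, replacing it by $\pi_\star(\mathbb E[\Theta\mid\tilde A])$ would lower the distortion without raising the information.

We will compare both this channel and TS with one geometric quantity. Fix a level $\varepsilon$ and put $g_x(a)=\Delta(a,x)+\varepsilon$. For $M\ge1$, write $x\sim_My$ if $g_x\le Mg_y$ and $g_y\le Mg_x$ on $\mathcal A$. Let
$$N_M(x)=\{y\in\Omega:y\sim_Mx\}.$$
These neighborhoods are analogues of the Macbeath regions of convex geometry [15]. The compact set of *ambiguous parameters* is
$$\mathcal B_\varepsilon=\{x\in\Omega:\ J(y,z)\ge\varepsilon/K\text{ for some }y,z\in N_K(x)\}.$$
In words, two parameters have gaps comparable to those of $x$, yet no action is nearly optimal for both.

**Proposition 1.**

(a) If $x\sim_My$, $s\in[0,1]$ and $x_s=(1-s)x+sy$, then $|g_{x_s}-g_x|\le sMg_x$. Hence $x_s\sim_{1+2sM}x$ when $sM\le1/2$, and $|N_M(x)|\le(2M)^d|N_2(x)|$ for $x\in\Omega$.

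(b) The convex hull of $N_M(x)$ lies in $N_{M^2}(x)$.

(c) Suppose some action has gap at most $M\varepsilon$ on a segment. If $x$ and $y$ lie on it, at least a fraction $1/M$ of its length away from both ends, then $x\sim_{2M^2}y$.

*Proof.* (a) Convexity gives the upper bound. For the lower bound, note that $\Delta(\pi_\star(x),y)\le M\varepsilon$, so
$$\Delta(a,x_s)\ge\langle\pi_\star(x)-a,x_s\rangle\ge(1-s)\Delta(a,x)-sM\varepsilon .$$
Contraction towards $x$ by the factor $1/(2M)$ therefore maps $N_M(x)$ into $N_2(x)$.

(b) Let $u=\sum_ip_iy_i$ be a convex combination of points of $N_M(x)$. Convexity gives $g_u\le Mg_x$. Also
$$\Delta(a,u)\ge\langle\pi_\star(x)-a,u\rangle=\sum_ip_i\,[g_{y_i}(a)-g_{y_i}(\pi_\star(x))]\ge g_x(a)/M-M\varepsilon,$$
so $g_x\le M^2g_u$.

(c) Let $a$ be that action. For any action $b$, the function $\psi=\Delta(b,\cdot)-\Delta(a,\cdot)+M\varepsilon$ is affine, and $\psi\ge\Delta(b,\cdot)\ge0$ on the segment. Thus $\Delta(b,x)\le\psi(x)\le M\psi(y)\le M\Delta(b,y)+M^2\varepsilon$. The same holds with $x$ and $y$ exchanged. ∎

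## IV. Main Results

We first show that a decision rule that cannot separate close parameters must pay for the ambiguous ones. Below, $\rho$ plays the role of the rule's expected gap, and $q$ measures its sensitivity to the parameter.

**Proposition 2.** Fix a level $\varepsilon$. Let $\rho\ge0$ and $q\ge1$ be integrable functions on $\Omega$ such that
$$J(x,y)\le2\rho(x)+2\rho(y)\quad\text{whenever }x\sim_{1+\eta}y\text{ and }\eta^2q(x)\le1. \tag{7}$$
Then, for every $k\in[1,\infty]$,
$$\varepsilon\,|\mathcal B_\varepsilon|^{1+2/k}\lesssim\|q\|_{L^k(\Omega)}^2\int_\Omega\rho .$$

*Proof.* Let $\mathsf Af(x)$ be the average of $f$ over $N(x)=N_{K^2}(x)$, and put $K'=(8K^5)^d$. If $y\in N(x)$, then $N(y)\subset N_{K^4}(x)$, so $|N(y)|\le K'|N(x)|$ by Proposition 1(a). Fubini's theorem gives
$$\int_\Omega\mathsf Af\le K'\int_\Omega f\qquad(f\ge0). \tag{8}$$

Fix $x\in\mathcal B_\varepsilon$, with $y,z$ as in the definition. Let $W$ be uniform on $N_K(x)$, let $s=1/(4K^3)$, and set
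$$y'=(1-s)y+sW,\qquad z'=(1-s)z+sW .$$
Since $W\sim_{K^2}y$ and $W\sim_{K^2}z$, Proposition 1(a) gives
$$J(y',z')\ge(1-sK^2)(\varepsilon/K+2\varepsilon)-2\varepsilon\ge\varepsilon/(4K).$$

Let $n$ be the smallest even integer that is at least $128K^8K'\,\mathsf Aq(x)$. Put $u_i=y'+\frac in(z'-y')$ for $0\le i\le n$. Each $u_i$ is a translate of $sW$ and lies in $N(x)$ by Proposition 1(b). Its density is at most $s^{-d}/|N_K(x)|\le K'/|N(x)|$. Hence $\mathbb Ef(u_i)\le K'\mathsf Af(x)$ for $f\ge0$.

Any two of the points $u_i$ are related by $\sim_{K^4}$. One of $u_{i-1},u_{i+1}$ is obtained from the other by moving at most a fraction $4/n$ of the way to $u_0$ or $u_n$. Thus $u_{i-1}\sim_{1+\eta}u_{i+1}$ with $\eta=8K^4/n$.

By Markov's inequality and a union bound, with probability at least $1/2$ we have $\eta^2q(u_i)\le1$ for all $i<n$. On that event, summation by parts and (7) give
$$\frac{\varepsilon}{4K}\le J(y',z')=\sum_{i=1}^{n-1}\min\{i,n-i\}\,J(u_{i-1},u_{i+1})\le2n\sum_{i=0}^n\rho(u_i).$$
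Taking expectations, we find $\varepsilon\lesssim(\mathsf Aq)^2\,\mathsf A\rho$ on $\mathcal B_\varepsilon$.

We may assume $|\mathcal B_\varepsilon|>0$. By Jensen's inequality, (8) and Markov's inequality, $\mathsf Aq\le(2K'/|\mathcal B_\varepsilon|)^{1/k}\|q\|_{L^k}$ on at least half of $\mathcal B_\varepsilon$. Integrate over that half and apply (8) to $\rho$. ∎

In the other direction, an action that is optimal at the center of a convex body loses little on it unless many of its points are ambiguous. For $\beta\ge1$, define
$$\Psi_\beta=T^{-2}+\sum_{\varepsilon\le1/\beta}\varepsilon\,\mathbf 1_{\mathcal B_\varepsilon},\qquad b(\beta)=\max_{\varepsilon\le1/\beta}\varepsilon\,|\mathcal B_\varepsilon|,$$
where $\varepsilon$ runs over levels.

**Proposition 3.** Let $\mathcal C\subset\Omega$ be a convex body. Suppose $m\in\mathcal C$ splits every chord through it into two parts, each at least a fraction $\delta=1/\Lambda$ of the chord. If $\Delta(a,m)=0$ and $\Delta(a,\cdot)\le1/\beta$ on $\mathcal C$, then
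$$\int_{\mathcal C}\Delta(a,\cdot)\lesssim\int_{\mathcal C}\Psi_\beta .$$

*Proof.* Parametrize a chord through $m$ affinely by $s\in[0,1]$, with $m$ at $s_0\in[\delta,1-\delta]$. Let $\varphi(s)$ be the gap of $a$ along it. By polar coordinates about $m$, it suffices to prove the inequality on each chord with the weight $|s-s_0|^{d-1}$.

Assume $\varphi\not\equiv0$, and let $w$ maximize $\varphi(s)\min\{s,1-s\}$. After reversing the chord if necessary, $w\le1/2$. With $\tau=\varphi(w)$, we have
$$\varphi(s)\le\min\Big\{1,\frac{\tau w}{\min\{s,1-s\}}\Big\},\qquad\text{so}\qquad\int_0^1\varphi\le2T^{-2}+4L\tau w .$$
Let $\varepsilon$ be the level in $(\tau/2,\tau]$. It remains to find a subset of the chord, of weighted measure $\gtrsim w$, that lies in $\mathcal B_\varepsilon$.

Suppose first that $w\le\delta/32$. Then $\varphi\le2\tau$ on $[w/2,16w]$. The value of $J$ at the pair $w,15w$ is
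$$\varphi(w)+\varphi(15w)-2\varphi(8w)\ge3\tau/4 .$$
By Proposition 1(c), the interval $[w,15w]$ lies in $\mathcal B_\varepsilon$. The weight on it is at least $(\delta/2)^{d-1}$.

Suppose now that $w>\delta/32$. Then $\varphi\le32\tau/\delta$ on $[\delta/64,1-\delta/64]$. Choose $s_1=s_0\pm\delta/2$ so that $s_0$ lies between $w$ and $s_1$. The secant of $\varphi$ between $w$ and $s_1$ exceeds $\varphi(s_0)=0$ by at least $\tau\delta/2$. A nonnegative concave function on an interval is at most twice its midpoint value, so $J\ge\tau\delta/2$ at the pair $w,s_1$. By Proposition 1(c), the interval $[\delta/32,1-\delta/32]$ lies in $\mathcal B_\varepsilon$. Its weighted measure is at least $c$. ∎

Together, these propositions give a geometric meaning to the slope of the rate-distortion curve.

**Proposition 4.** For $1\le\beta\le\sqrt T$,
$$b(\beta)\lesssim D_\beta\lesssim b(\beta)+T^{-2}.$$

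*Proof.* For the first inequality, fix $\varepsilon\le1/\beta$. We verify (7) for $\rho(x)=\int\Delta(a,x)\,Q_x(da)$ and $q\equiv64$.

Let $x\sim_{1+\eta}y$ with $\eta\le1/8$. Since $J(x,y)\le\Delta(\pi_\star(x),y)\le\eta\varepsilon$, we may assume that $\rho(x)+\rho(y)\le2\varepsilon$. By (6),
$$D_{\rm KL}(Q_x\|Q_y)+D_{\rm KL}(Q_y\|Q_x)=\beta\int(g_y-g_x)\,d(Q_x-Q_y)\le\beta\eta\,(\rho(x)+\rho(y)+2\varepsilon)\le\tfrac12 .$$
Pinsker's inequality and (1) give (7). As $\int_\Omega\rho\le CD_\beta$, Proposition 2 with $k=\infty$ proves the claim.

For the second inequality, consider the density of $\Theta$ given $\tilde A=a$:
$$\nu_a(\theta)=\frac{\gamma(\theta)e^{-\beta\Delta(a,\theta)}}{Z(\theta)}=\frac{\gamma(\theta)e^{\beta\langle a,\theta\rangle}}{\int e^{\beta\langle a',\theta\rangle}\mu(da')}.$$
Apply the inequality in (6) to $\pi_\star(\theta)$, keeping only the ball of radius $1/\beta$ about $\theta$. This ball has prior mass at least $c\beta^{-d}\gamma(\theta)$, and $\log Z$ is $2\beta$-Lipschitz. Hence $Z(\theta)\ge c\beta^{-d}\gamma(\theta)$, that is,
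$$\nu_a(\theta)\le C\beta^de^{-\beta\Delta(a,\theta)}. \tag{9}$$

The function $\nu_a/\gamma$ is log-concave. By the Brascamp–Lieb inequality [16], the covariance $\Sigma$ of $\nu_a$ satisfies $\Sigma\preceq I$. Let $m$ be its mean, and put
$$\|\theta\|_a=\|\Sigma^{-1/2}(\theta-m)\|\ge\|\theta-m\|,\qquad\bar\nu=(\det\Sigma)^{-1/2}\ge1 .$$
Every log-concave density with mean zero and identity covariance is at least $c_2$ on the ball of radius $1/9$, and at most $Ce^{-c\|x\|}$ everywhere, with constants depending only on $d$ [17, Theorem 2]. Thus, for $u\in[c_2T^{-4},c_2]$, the convex body $\mathcal C_u=\{\nu_a\ge u\bar\nu\}$ satisfies
$$\{\|\theta\|_a\le1/9\}\subset\mathcal C_u\subset\{\|\theta\|_a\le CL\}.$$
By (9), $\Delta(a,\cdot)\le CL/\beta$ on $\mathcal C_u$. Recall also that $\Delta(a,m)=0$ for $\mu$-almost every $a$.

If $\|m\|\le\Lambda/2$, Proposition 3 therefore applies to $\mathcal C_u/\Lambda$ and gives
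$$\int_{\mathcal C_u}\Delta(a,\theta)\,d\theta\lesssim\int_{\mathcal C_u}\Psi_\beta(\theta/\Lambda)\,d\theta .$$
We integrate this against $\bar\nu\,du$ over the stated range. The function $\int\bar\nu\mathbf 1_{\mathcal C_u}du$ lies between $c\nu_a-CT^{-2}\sqrt{\bar\nu\nu_a}$ and $\nu_a$. Since $\Delta(a,\theta)\le2\|\theta\|_a$, we also have $\int\Delta(a,\cdot)\sqrt{\bar\nu\nu_a}\le C$. Consequently
$$\mathbb E[\Delta(a,\Theta)\mid\tilde A=a]\lesssim\mathbb E[\Psi_\beta(\Theta/\Lambda)\mid\tilde A=a].$$

The event $\|m\|>\Lambda/2$ has probability at most $e^{-\Lambda/2}\,\mathbb Ee^{\|\Theta\|}\le CT^{-2}$, and the conditional distortion is always at most $2\sqrt d$. Hence $D_\beta\lesssim\mathbb E\Psi_\beta(\Theta/\Lambda)$. Finally, $\mathbb P(\Theta/\Lambda\in\mathcal B_\varepsilon)\le\Lambda^d|\mathcal B_\varepsilon|$, and only $O(L)$ levels lie between $T^{-2}$ and $1$. ∎

Next we control how often TS plays actions with large gaps. Let $\mathrm{sq}(\theta)=\mathbb E_\theta\sum_{t\le T}\Delta(A_t,\theta)^2$. Part (a) below adapts the anti-concentration argument of [10] and [18].

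**Proposition 5.**

(a) If $\|X_t\|\le\Lambda$, then $\sigma_t(A^\star)^2\lesssim v_t\,e^{\|X_t\|^2/(2\lambda^2)}$.

(b) There is a function $w\ge0$ such that $\mathrm{sq}\lesssim1+w^{1/\lambda^2}$ on $\Omega$ and $\int_\Omega w\lesssim1$.

(c) If $d=2$, then also $\int_0^1w(s\omega)\,ds\lesssim1$ for every unit vector $\omega$.

*Proof.* (a) Condition on $H^t$ and $\Theta$, and assume $A^\star\neq0$. Let $u$ be the unit vector along $\Sigma_t^{1/2}A^\star$. The event $\|Y_t-X_t-2u/\Lambda\|\le1/\Lambda$ has probability $\gtrsim e^{-\|X_t\|^2/(2\lambda^2)}$. On it, since $S_t\ge0$,
$$3\sigma_t(A_t)/\Lambda\ge\langle A_t,\hat\Theta_t-\Theta\rangle\ge\langle A^\star,\hat\Theta_t-\Theta\rangle\ge\sigma_t(A^\star)/\Lambda .$$
Square and average over $Y_t$.

(b) Define
$$w(\theta)=\mathbb E_\theta\sum_{t\le T}v_t\,e^{\|X_t\|^2/2}\,\mathbf 1\{\|X_t\|\le\Lambda\}.$$
By Bayes' rule, the law of $H^t$ under $\mathbb P_\theta$ has density $p_t(\theta)/\gamma(\theta)$ with respect to its unconditional law, where $p_t$ is the posterior density. Since $\Sigma_t^{-1}\preceq TI$, for $\theta\in\Omega$ we get
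$$\mathbb P_\theta(\|X_t\|>\Lambda)\le CT^{d/2}e^{-\Lambda^2/2}\le CT^{-2}.$$
Also $\mathbb P(\|Y_t\|>\Lambda)\le CT^{-2}$, and gaps are at most $2$ on $\Omega$. Now (3), part (a), Hölder's inequality and (4) give
$$\mathrm{sq}(\theta)\lesssim1+\mathbb E_\theta\sum_tv_t\,e^{\|X_t\|^2/(2\lambda^2)}\mathbf 1\{\|X_t\|\le\Lambda\}\lesssim1+w(\theta)^{1/\lambda^2}.$$
Let $\mathcal E_t=m_t+\Lambda\Sigma_t^{1/2}\Omega$. In the same change of measure, the Gaussian exponentials cancel:
$$\gamma(\theta)w(\theta)=\mathbb E\sum_t\frac{v_t\,\mathbf 1\{\theta\in\mathcal E_t\}}{\sqrt{\det(2\pi\Sigma_t)}}. \tag{10}$$
Its integral over $\theta$ is at most $C\Lambda^dL$.

(c) Choose coordinates with $\omega=e_1$, and put $\varsigma=\sigma_t(e_2)\ge T^{-1/2}$. The ellipse $\mathcal E_t$ meets the first axis only if $|m_{t,2}|\le\Lambda\varsigma$. In that case the intersection has length at most $2\Lambda\sqrt{\det\Sigma_t}/\varsigma$, and Jensen's inequality gives
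$$1/\varsigma\le(\Lambda+2)\,\mathbb E_t\big[(|\Theta_2|+T^{-1/2})^{-1}\big].$$
By (10) and (4),
$$\int_0^1w(s\omega)\,ds\lesssim\mathbb E\Big[\frac{\sum_tv_t}{|\Theta_2|+T^{-1/2}}\Big]\le CL^2.\qquad∎$$

These ingredients yield the main theorem.

**Theorem 1.** For every compact $\mathcal A\subset\Omega$, every $T\ge3$ and every $\lambda\in[1,\sqrt{\log T}]$, Thompson Sampling satisfies the following.

(i) $\mathbb E[\mathrm{Regret}(T)]\lesssim\mathcal D(T)$.

(ii) Under (A), $\;1+\mathbb E[\mathrm{Regret}(T)]\gtrsim\mathcal D(T)\big(\mathcal D(T)/\sqrt T\big)^{2/\lambda^2}$.

(iii) Under (A), if $d=2$ or $\lambda^2=\log T$, then
$$1+\mathbb E[\mathrm{Regret}(T)]\ \approx\ 1+\sum_{t=1}^TD_{\sqrt t}.$$

*Proof of (i).* We show that most of the regret is incurred when $\Theta$ is ambiguous, and then count the rounds in which this happens.

*Step 1: regular rounds.* Fix $t$. Put $U=\hat\Theta_t-\Theta$ and $\kappa=c/\Lambda^2$, and define
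$$S_t^\pm=S(\Theta\mp\kappa U,\ \hat\Theta_t\pm\kappa U).$$
The function $p(s)=\langle\pi_\star(\Theta+sU),U\rangle$ is a subgradient of $s\mapsto h(\Theta+sU)$, so it is nondecreasing. We have $S_t=p(1)-p(0)$ and $S_t^\pm=(1\pm2\kappa)(p(1\pm\kappa)-p(\mp\kappa))$. Hence
$$S_t^-\le S_t\le S_t^+,\qquad J(\Theta,\hat\Theta_t)=\int_0^{1/2}(p(1-s)-p(s))\,ds\ge\kappa S_t^- . \tag{11}$$

Passing from $S_t$ to $S_t^\pm$ applies to $(X_t,Y_t)$ a linear map within $2\kappa$ of the identity. For small $c$, this multiplies the density of $(X_t,Y_t)$ by a factor in $[7/8,9/8]$ on the ball of radius $\Lambda$. Since $S_t\le2\|Y_t-X_t\|$ and $\lambda^2\le L$, the complement of that ball contributes at most $CT^{-2}$ to each expectation. Therefore
$$\mathbb E[S_t^+-S_t^-]\le\tfrac14\mathbb ES_t+CT^{-2}.$$

Call round $t$ *regular* if $S_t^+-S_t^-\le S_t/2$ and the vectors $\Theta,\hat\Theta_t,X_t,Y_t$ all have norm at most $\Lambda/2$. When the first condition fails, $S_t\le2(S_t^+-S_t^-)$. The last display and Gaussian tail bounds then give
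$$\mathbb ES_t\le2\,\mathbb E[S_t\mathbf 1\{t\text{ regular}\}]+CT^{-2}. \tag{12}$$

*Step 2: ambiguity.* Let $F_{t,\varepsilon}$ be the event that $t$ is regular and $\Lambda\varepsilon/2<S_t\le\Lambda\varepsilon$. On this event, the action $\pi_\star(\Theta-\kappa U)$ has gap at most $S_t^+\le2\Lambda\varepsilon$ on the segment from $\Theta-\kappa U$ to $\hat\Theta_t+\kappa U$. By (11), $J(\Theta,\hat\Theta_t)\ge\kappa\Lambda\varepsilon/4$. Homogeneity and Proposition 1(c) show that $\Theta/\Lambda\in\mathcal B_\varepsilon$.

*Step 3: counting.* Given $H^t$, the event $F_{t,\varepsilon}$ is invariant under exchanging $X_t$ and $Y_t$. As $\lambda\ge1$, this exchange does not decrease their joint density where $\|X_t\|>\|Y_t\|$. Hence
$$\mathbb P(F_{t,\varepsilon})\le2\,\mathbb P(F_{t,\varepsilon},\ \|Y_t\|\ge\|X_t\|).$$
On $F_{t,\varepsilon}$, (3) gives $\varepsilon^2\le8(\sigma_t(A_t)^2+\sigma_t(A^\star)^2)$, so only levels $\varepsilon\le4$ occur. When $\|X_t\|\le\Lambda$, we have
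$$\mathbb P(\|Y_t\|\ge\|X_t\|\mid H^t,\Theta)\lesssim e^{-\|X_t\|^2/(2\lambda^2)},$$
which cancels the exponential in Proposition 5(a). Together with Step 2, this yields
$$\varepsilon^2\,\mathbb P(F_{t,\varepsilon})\lesssim\mathbb E\big[v_t\mathbf 1\{\Theta/\Lambda\in\mathcal B_\varepsilon\}\big].$$
Summing with (4), and also using Step 2 directly, we obtain $\sum_t\mathbb P(F_{t,\varepsilon})\lesssim\min\{T,\varepsilon^{-2}\}\,|\mathcal B_\varepsilon|$. By (3) and (12),
$$\mathbb E[\mathrm{Regret}(T)]\lesssim1+\sum_{1/T\le\varepsilon\le1}\min\{T,\varepsilon^{-2}\}\,\varepsilon\,|\mathcal B_\varepsilon| .$$
Each of the $O(L)$ terms is at most $n\,b(\sqrt n)$, with $n=\min\{T,\varepsilon^{-2}\}$. Proposition 4 and (5) complete the proof. ∎

*Proof of (ii) and (iii).* Fix $n\le T$ and a level $\varepsilon\le n^{-1/2}$. We turn TS into a decision rule satisfying (7).

Let $V$ and $V'$ be independent and uniform on $[r/2,r]$ and $[0,1]$, respectively. For $x\neq0$, set $x^V=Vx/h(x)$. Its norm lies in $[r/2,1]$ and has density at most $2/r$. Define $q(0)=1$ and
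$$q(x)=C_2\big(1+\mathbb E_V\,\mathrm{sq}(x^V)\big),$$
with $C_2$ large. Proposition 5, Jensen's inequality and polar coordinates give $\|q\|_{L^k(\Omega)}\lesssim1$ for $k=\lambda^2$. If $d=2$, the same holds for $k=\infty$.

If $h(x)\le n^{-1/2}$, put $\rho(x)=\varepsilon$. Otherwise, run TS with true parameter $x^V$, and let $P_x$ be the law of its action in round $\lceil V'nh(x)^2\rceil$. Put
$$\rho(x)=\int\Delta(a,x)\,P_x(da)\le\frac{C\,\mathbb E_V\,\mathrm{reg}(x^V)}{n\|x\|}.$$
The inequality holds because each round is selected with probability at most $1/(nh(x)^2)$. The set $\{h\le n^{-1/2}\}$ has volume at most $Cn^{-d/2}$. Integrating in polar coordinates,
$$\int_\Omega\rho\lesssim\big(1+\mathbb E[\mathrm{Regret}(T)]\big)/n .$$

To check (7), let $x\sim_{1+\eta}y$ with $\eta^2q(x)\le1$. Since $J(x,y)\le\eta\varepsilon$, we may assume that $h(x)$ and $h(y)$ both exceed $n^{-1/2}$. The origin is a convex combination of actions, and the same combination of their gaps equals $h$. Hence $|h(x)-h(y)|\le2\eta\min\{h(x),h(y)\}$.

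It follows that the laws of the two selected rounds are within $C\eta$ in total variation. Since $h(x^V)=h(y^V)$, it also follows that
$$|\langle a,x^V-y^V\rangle|=|\Delta(a,x^V)-\Delta(a,y^V)|\le C\eta\big(\Delta(a,x^V)+\varepsilon/h(x)\big).$$
Apply (2) to the first $\lceil nh(x)^2\rceil$ rounds and use $n\varepsilon^2\le1$. Pinsker's inequality gives
$$\mathrm{TV}(P_x,P_y)\le C\eta\sqrt{1+\mathbb E_V\,\mathrm{sq}(x^V)}\le1/2$$
for large $C_2$. Now (1) gives (7).

By Proposition 2, $1+\mathbb E[\mathrm{Regret}(T)]\gtrsim n\varepsilon|\mathcal B_\varepsilon|^{1+2/k}$. Choose $\varepsilon$ attaining $b(\sqrt n)$. Then $|\mathcal B_\varepsilon|\ge n\,b(\sqrt n)/\sqrt T$. Maximizing over $n$, we get
$$1+\mathbb E[\mathrm{Regret}(T)]\gtrsim M\,(M/\sqrt T)^{2/k},\qquad M=\max_{n\le T}\,n\,b(\sqrt n).$$
By Proposition 4 and (5), $\mathcal D(T)\lesssim1+M$. If $M\le1$, both claims are immediate. Otherwise, $k=\lambda^2$ proves (ii), and $k=\infty$ proves the lower bound in (iii) for $d=2$. When $\lambda^2=L$, the last factor is at least $T^{-1/L}=1/e$. Part (i) supplies the upper bound in (iii). ∎

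Two special cases connect Theorem 1 to earlier bounds. Quantizing $A^\star$ on an $\varepsilon$-net, as in [4], gives $\beta D_\beta\le G(\beta)\le\log\mathcal N(\mathcal A,\varepsilon)+\beta\varepsilon\sqrt d$. Thus $\mathcal D(T)\lesssim\sqrt T$ for every action set. For a fixed finite set, (9) confines the gap of $\tilde A$ to $O(L/\beta)$ with overwhelming probability, and some action has a gap in $(0,u]$ with probability $O(u)$. Hence $\mathcal D(T)$ is polylogarithmic.

The next result describes all the action sets on which exact TS improves on the exponent $1/2$.

**Corollary 1.** Assume (A), in any dimension. Exact TS has regret $O(T^\alpha)$ for some $\alpha<1/2$ if and only if
$$\mathrm H(A^\star)<\infty\quad\text{and}\quad\mathrm H(A^\star)-\mathsf R(D)=O(D^\zeta)\ \text{ as }D\to0,\text{ for some }\zeta>0.$$
Here the entropy of a variable that is not discrete is infinite.

*Proof.* Theorem 1 with $\lambda=1$ gives
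$$\mathcal D(T)^3/T\lesssim1+\mathbb E[\mathrm{Regret}(T)]\lesssim\mathcal D(T).$$
By (5), the regret condition is therefore equivalent to $D_\beta=O(\beta^{-1-\kappa})$ for some $\kappa>0$.

We claim that $G(\beta)\to\mathrm H(A^\star)$ as $\beta\to\infty$. Taking $\tilde A=A^\star$ gives $G\le\mathrm H(A^\star)$. If $G$ is bounded, then $D_\beta\to0$. By compactness and uniqueness of the maximizer, $\tilde A\to A^\star$ in probability. Lower semicontinuity of mutual information proves the claim.

Since $D_\beta$ is monotone and $G(\beta)=\int_0^\beta D_b\,db$, the regret condition holds exactly when $\mathrm H(A^\star)<\infty$ and $\mathrm H(A^\star)-G(\beta)=O(\beta^{-\kappa})$ for some $\kappa>0$. Finally,
$$\mathrm H(A^\star)-G(\beta)=\max_D\,\{\mathrm H(A^\star)-\mathsf R(D)-\beta D\}.$$
This is $O(\beta^{-\kappa})$ if and only if $\mathrm H(A^\star)-\mathsf R(D)=O(D^{\kappa/(1+\kappa)})$. ∎

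## V. Application to action sets with small covering numbers

We now ask how much a small covering number helps, and whether TS benefits from it. A circle has covering numbers of order $1/\varepsilon$ and already forces regret of order $\sqrt T$ [6], [7]. The remaining range is $\mathcal N(\mathcal A,\varepsilon)=O(\varepsilon^{-s})$ with $s<1$. In this section, constants may also depend on $\mathcal A$ and $s$.

**Theorem 2.** Let $0<s<1$ and
$$\alpha(s)=\max\Big\{\frac{1+s}4,\ \frac{2s}{1+3s}\Big\}<\frac12 .$$

(i) If $\mathcal N(\mathcal A,\varepsilon)=O(\varepsilon^{-s})$, then for every $T$ some policy has $\mathbb E[\mathrm{Regret}(T)]\lesssim T^{\alpha(s)}$.

(ii) There is a fixed compact set $\mathcal A\subset\mathbb R^2$ with $\mathcal N(\mathcal A,\varepsilon)=O(\varepsilon^{-s})$ on which every policy has $\mathbb E[\mathrm{Regret}(T)]\gtrsim T^{\alpha(s)}$ for all large $T$. On this set, exact TS satisfies
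$$\limsup_{T\to\infty}\frac{\log\mathbb E[\mathrm{Regret}(T)]}{\log T}=\frac12 .$$

*Proof of (i).* We first show that nearly optimal actions are usually close together, by an isolation argument in the style of Beier and Vöcking [19]. The claim is
$$\mathbb P\big(\operatorname{diam}\{a:\Delta(a,\Theta)\le\eta\}>x\big)\le C\eta\,x^{-1-s}. \tag{13}$$
Put $\delta=x/(2\sqrt d)$. On the event in (13), two actions $a,b$ with gaps at most $\eta$ satisfy $b_i>a_i+2\delta$ for some coordinate $i$. Choose $u\in\delta\mathbb Z$ with $u-\delta<a_i\le u$. There are at most $3d\,\mathcal N(\mathcal A,\delta)$ possible pairs $(i,u)$. For the pair that occurs,
$$\max_{b':\,b'_i\ge u+\delta}\langle b',\Theta\rangle-\max_{a':\,a'_i\le u}\langle a',\Theta\rangle\in[-\eta,\eta].$$
For a fixed pair, this difference increases in $\Theta_i$ at rate at least $\delta$. It therefore lies in $[-\eta,\eta]$ with probability at most $\eta/\delta$. A union bound proves (13).

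The policy is a form of phased elimination [11, Chapter 22]. Recall that every compact $\mathcal S\subset\mathbb R^d$ contains a *barycentric spanner*: a basis of its span in which every point of $\mathcal S$ has coefficients in $[-1,1]$ [20].

Start with $\mathcal S_1=\mathcal A$. In phase $j$, let $\eta=2^{-j}$ and $\ell=\operatorname{diam}\mathcal S_j$. Take the option with the smallest price, except that the third is forced once $\eta\le1/T$.

1. *Price $1/\eta$:* play each element of a spanner of $\mathcal S_j$ for $\lceil CL/\eta^2\rceil$ rounds.
2. *Price $\ell^2/\eta^2$:* play each element of a fixed spanner of $\mathcal A$ for $1+\lfloor CL\ell^2/\eta^2\rfloor$ rounds.
3. *Price $T\eta$:* play one element of $\mathcal S_j$ until the end.

After either of the first two options, extend the sample means linearly. With probability at least $1-T^{-4}$, this estimates all reward differences within $\mathcal S_j$ to accuracy $\eta$. Let $\mathcal S_{j+1}$ consist of the actions of $\mathcal S_j$ whose estimate is within $\eta$ of the best.

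Suppose that all these estimates are accurate and $\|\Theta\|\le\Lambda$. The complementary event costs $O(1)$ regret. By induction, $\mathcal S_j$ contains $A^\star$ and has gaps at most $4\Lambda\eta$. Phase $j$ thus incurs regret $\lesssim1+\min\{m,\ell^2/\eta^2\}$, where $m=\min\{1/\eta,T\eta\}\le\sqrt T$.

By (13), the expectation of this minimum on the good event is
$$\lesssim\ \eta^{-2}\int_0^{\eta\sqrt m}2x\cdot\eta\,x^{-1-s}\,dx\ \lesssim\ \eta^{-s}m^{(1-s)/2}\ \le\ T^sm^{(1-3s)/2}.$$
It is also at most $m$. If $s\le1/3$, the first bound is at most $T^{(1+s)/4}$. If $s>1/3$, the smaller of the two bounds is at most $T^{2s/(1+3s)}$. There are $O(L)$ phases. ∎

*Proof of (ii).* Take $\ell_k$ proportional to $k^{-1/s}$ with $\sum_k\ell_k=1/4$, and let $z_k=1/\log(k+2)$. Define
$$a_k=\big(0,\tfrac12\big)+\sum_{j\ge k}\ell_j\,(1,-z_j),\qquad\mathcal A=\{\pm a_k:1\le k\le\infty\}.$$
This set is compact and satisfies (A). After the first $\lceil\varepsilon^{-s}\rceil$ indices, the points $a_k$ lie on an arc of length $O(\varepsilon^{1-s})$. Hence $\mathcal N(\mathcal A,\varepsilon)=O(\varepsilon^{-s})$.

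The differences $\delta_k=z_k-z_{k+1}$ are decreasing and of order $1/(k\log^2(k+2))$. In particular, $\delta_k\ge c\ell_k$. We have
$$\langle a_k-a_{k+1},(z,1)\rangle=\ell_k(z-z_k), \tag{14}$$
so $a_{k+1}$ is optimal on the rays through $(z,1)$ with $z_{k+1}<z<z_k$. Thus $\mathbb P(A^\star=a_{k+1})$ is of order $\delta_k$, and $\mathrm H(A^\star)=\infty$. The statement about TS follows from Corollary 1 and $\mathcal D(T)\lesssim\sqrt T$.

Now consider any policy. Fix $k\ge2$ and $u$ with $\ell_k\le u\le\delta_k/4$. For $b\in[1,2]$ and $|\xi|\le2u$, let
$$\theta(b,\xi)=\frac{b\,(z_k+\xi,1)}{\langle a_k,(z_k+\xi,1)\rangle}.$$
The denominator lies in $[1/4,3/4]$, so the prior has density at least $c$ in the coordinates $(b,\xi)$. The regions for different $k$ have disjoint interiors.

For $\xi\in[u,2u]$, compare $\theta=\theta(b,\xi)$ with $\theta'=\theta(b,-\xi)$. By construction and (14),
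$$\|\theta-\theta'\|\le Cu,\qquad\langle a_k,\theta-\theta'\rangle=0,\qquad J(\theta,\theta')\ge c\,\ell_ku .$$
With $z=z_k+\xi$, we have $z-z_i\ge c\sum_{j=k}^i\ell_j$ for $i\ge k$, and $z_i-z\ge c\sum_{j=i}^{k-1}\ell_j$ for $i<k$. Summing (14) gives $\Delta(a_j,\theta)\ge c\|a_j-a_k\|^2$ for every $j$. The actions $-a_j$ have gaps at least $c$. Therefore (2) yields
$$D_{\rm KL}(\mathbb P_\theta\|\mathbb P_{\theta'})\le Cu^2\,\mathrm{reg}(\theta).$$
Apply Pinsker's inequality and (1) to the action in a uniformly random round. We get
$$\mathrm{reg}(\theta)+\mathrm{reg}(\theta')\ge c\min\{u^{-2},T\ell_ku\}.$$

Choose $u=(T\ell_k)^{-1/3}$ and integrate over $(b,\xi)$. Region $k$ then contributes at least $c(T\ell_k)^{1/3}$ to the Bayesian regret. This choice of $u$ is admissible when
$$CT^{s/4}\le k\le c\,(T/L^6)^{s/(1+3s)}.$$
Since $s<1$, the ratio of the two endpoints tends to infinity. A block $n\le k\le2n$ in this range contributes at least $cT^{1/3}n^{1-1/(3s)}$. The first such block gives $\gtrsim T^{(1+s)/4}$, and the last gives $\gtrsim T^{2s/(1+3s)}$. ∎

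## VI. Conclusion

We bounded the regret of Thompson Sampling on an arbitrary compact action set by the sum of the distortions at slopes $-\sqrt t$. Under (A), this sum gives the rate up to polylogarithmic factors for exact TS in the plane, and for inflated TS in every dimension. Covering numbers play a different role. Below covering exponent one, they guarantee a regret exponent $\alpha(s)<1/2$, which TS can fail to attain.

For exact TS with $d\ge3$, we have proved only $\mathcal D(T)^3/T\lesssim1+\mathbb E[\mathrm{Regret}(T)]\lesssim\mathcal D(T)$. Whether the upper bound is always attained remains open, as does the extension to non-Gaussian priors.
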